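# Maximizing $k$-Submodular Functions: Optimal Rounding for Every Number of Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many selection problems in machine learning ask for one of $k$ labels per item under diminishing returns, and are modeled as the maximization of a $k$-submodular function. The best ratio achievable with polynomially many queries is known to be $1/2$ for $k=2$ and $k/(2k-1)$ for $k\ge5$. The cases $k=3,4$ have remained open, with two natural candidates: $k/(2k-1)$ and the randomized greedy ratio $(\sqrt{17}-3)/2\approx0.5616$. We give an algorithm that is optimal for every $k\ge3$, both offline and online. Its ratio approaches a computable constant $\alpha_k$, and exceeding $\alpha_k$ takes exponentially many queries. For three labels we then show that both candidates are wrong: $(\sqrt{17}-3)/2<\alpha_3<0.5759$. For four labels we also prove $\alpha_4>(\sqrt{17}-3)/2$.

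## 1 Introduction

Diminishing returns is one of the most useful structural assumptions in machine learning. Often one must decide both whether to select an item and what role to give it, such as which kind of sensor to put at a site or which topic to seed at a user [OY15]. The standard model for such tasks is $k$-submodularity [HK12].

Let $V$ be a set of $n$ items. A labeling is a vector $x\in\{0,1,\dots,k\}^V$, where $0$ means unlabeled. For an unlabeled item $e$, let $f(e,i\mid x)$ be the change in $f$ when $e$ receives label $i\in[k]$. By the characterization of Ward and Živný [WZ16], $f$ is *$k$-submodular* if $f(e,i\mid x)$ does not increase when further items are labeled, and
$$f(e,i\mid x)+f(e,j\mid x)\ge0\qquad\text{for } i\ne j.$$
The task is to maximize a nonnegative $k$-submodular function given by a value oracle.

The classical algorithm is randomized greedy. Iwata, Tanigawa and Yoshida [ITY16] used it to obtain the ratio $1/2$, which is optimal for $k=2$, and the ratio $k/(2k-1)$ for monotone functions. Chen [Che26] recently proved that the second ratio is optimal. For $k\ge5$ this bound matches Aggarwal's guarantee for non-monotone functions [Agg26]. For $k=3$, Oshima [Osh21] obtained
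$$\gamma:=\frac{\sqrt{17}-3}{2}=0.56155\ldots$$
and showed that the greedy analysis can give no more. To our knowledge, no ratio above $\gamma$ and no hardness below $k/(2k-1)$ was known for $k=3$ or $k=4$.

Our first contribution is an optimal algorithm for these remaining cases. We introduce *hidden label models*, in which each item has a secret label with a known prior, and first derivatives reveal nothing about the secrets. Let $\alpha_k$ be the worst ratio, over such models, between the best value obtainable without the secrets and the value of the secret labeling.

**Theorem 1.1** (Informal statement of Theorem 3.1). *For every $k\ge3$ and $\varepsilon>0$, the ratio $\alpha_k-\varepsilon$ is achievable in polynomial time, and online with regret $O(n\sqrt T)$. The ratio $\alpha_k+\varepsilon$ requires exponentially many queries.*

The algorithm keeps a distribution over labels for each item. It passes all these distributions through a common random rounding function, samples labels from the results, and updates the distributions using the observed marginals. We obtain the rounding functions by convex duality from the hard instances, which is why the two bounds meet.

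Our second contribution is to show that $\alpha_3$ is a new constant.

**Theorem 1.2** (Informal statement of Theorem 4.1). *We have $\gamma<\alpha_3<0.5759$ and $\gamma<\alpha_4$.*

Thus the greedy ratio can be beaten, and the formula $k/(2k-1)$ fails at $k=3$. In our hard instance the secret label is $1$ or $2$, and guessing the wrong one can lower the value. Label $3$ is a safe choice that is never correct.

We do not obtain closed forms for $\alpha_3$ and $\alpha_4$, although both are computable to any precision (Remark 3.3). The gain over $\gamma$ is a positive constant that we do not quantify.

### 1.1 Related Works

Hiding a solution from a value oracle goes back to Feige, Mirrokni and Vondrák [FMV11]. Vondrák [Von13] developed this into the symmetry gap method, and Lemma 3.2 adapts his smoothing argument. Deriving an optimal algorithm from a family of gap instances follows the pattern of Raghavendra's theorem for constraint satisfaction [Rag08].

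Online $k$-submodular maximization was introduced by Soma [Som19], whose non-monotone ratio was improved in [Agg26]. The passage from an inequality such as (2) below to a regret bound is the linearization method of Pedramfar and Aggarwal [PA24]. Gavva, Karthik and Punna [GKP22] update cluster centers by applying a map of the simplex to each coordinate and sampling from the result. We borrow their term *rounding function*, without requiring ours to preserve order. Finally, Lemma 4.2 is a dual form of the greedy analyses in [ITY16, Osh21]. What we need from it is the equality case.

## 2 Randomized Rounding Algorithm for $k$-Submodular Maximization

Throughout, $k\ge3$. Let $\Delta$ be the probability simplex in $\mathbb R^k$, and let $\Delta^{\le}=\{p\ge0:|p|\le1\}$, where $|p|$ is the sum of the entries. We identify label $i$ with the unit vector $\mathbf e_i$. A vector is *pairwise nonnegative* if every two distinct entries have a nonnegative sum.

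**Admissible functions.** For a finite set $S$, a function $\Phi:(\Delta^\le)^S\to\mathbb R_{\ge0}$ is *admissible* if:

- its gradient exists and is Lipschitz;
- every partial derivative is nonincreasing in every variable;
- for each $s\in S$, the vector $\nabla_s\Phi\in\mathbb R^k$ is pairwise nonnegative.

Such a function is concave along nonnegative directions.

The multilinear extension $F(z)$ of $f$ is the expectation of $f(x)$ when each item $e$ independently receives label $i$ with probability $z_{e,i}$, and is otherwise unlabeled. Writing $x^{e\to i}$ for $x$ with entry $e$ reset to $i$, we have
$$\partial_{e,i}F(z)=\mathbb E\,[f(x^{e\to i})-f(x^{e\to0})].$$
Hence $F$ is admissible.

**Lemma 2.1.** *Let $\Phi$ be admissible with maximum $M$.*

*(a) If $d\ge0$, $\sigma>0$ and $z\ge\sigma d$, then $\langle\nabla\Phi(z),d\rangle\le M/\sigma$.*

*(b) $M\le k\,\Phi(\mathbf 1/k)$.*

*(c) If every $o_s$ is a unit vector, $v\in(\Delta^\le)^S$ and $0\le t\le1/2$, then $\Phi((1-t)o+tv)\ge\Phi(o)-4tM$.*

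*Proof.* (a) Concavity gives $\sigma\langle\nabla\Phi(z),d\rangle\le\Phi(z)-\Phi(z-\sigma d)\le M$.

(b) Each $\mathbf 1-z_s$ is a convex combination of $0/1$ vectors with at least two ones. So $\Phi$ is nondecreasing in the direction $\mathbf 1-z$, and $\Phi(\mathbf 1/k)\ge\Phi(z/k)\ge\Phi(z)/k$.

(c) If $g$ is pairwise nonnegative, then $\langle v_s-\mathbf e_j,g\rangle\ge-2(g_j)_+$, as one checks at the vertices of $\Delta^\le$. The derivative in $t$ is therefore at least $-2\sum_s(\partial_{s,o_s}\Phi)_+$. By (a) with $\sigma=1/2$, this is at least $-4M$. ∎

**Rounding schemes.** A *rounding function* is a map $\rho:\Delta\to\Delta^\le$. A *rounding scheme* is a distribution over pairs $(\rho,A)$, where $\rho$ is a rounding function and the maps $A:\Delta\to\mathbb R^{k\times k}$ are uniformly bounded. For $q\in\Delta^V$, we write $\rho(q)$ for $(\rho(q_e))_{e\in V}$. Our schemes depend only on $k$ and $\varepsilon$.

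We state the algorithm online. An adversary fixes $k$-submodular functions $f_1,\dots,f_T$ with values in $[0,1]$ in advance. The learner may query $f_t$ only after playing $x^t$.

> **Algorithm 1.**
> **Input:** item set $V$ and horizon $T$. **Hyperparameter:** a rounding scheme.
>
> Set $q_e\leftarrow\mathbf 1/k$ for every $e\in V$. For $t=1,\dots,T$:
> 1. Draw $(\rho,A)$ from the scheme.
> 2. Independently give each item $e$ label $i$ with probability $\rho(q_e)_i$, and otherwise leave it unlabeled. Play the resulting labeling $x=x^t$.
> 3. Query $m_e(i)=f_t(x^{e\to i})-f_t(x^{e\to0})$ for all $e$ and $i$.
> 4. Replace each $q_e$ by the Euclidean projection of $q_e+A(q_e)m_e/\sqrt T$ onto $\Delta$.

## 3 Theoretical Performance and Hidden Label Models

Let $\Theta$ be a finite set of *blocks*, each with a rational prior $\nu_\theta\in\Delta$. A *cell* is a pair $(\theta,j)$ with $\nu_\theta(j)>0$. It stands for the items of block $\theta$ whose secret label is $j$. Let $S$ be the set of cells. A point $z\in(\Delta^\le)^S$ records the fraction of each cell that receives each label.

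The *planted point* is given by $z^*_{\theta,j}=\mathbf e_j$. For $p\in(\Delta^\le)^\Theta$, the *blind point* $\bar p$ is given by $\bar p_{\theta,j}=p_\theta$. For an admissible $\Phi$, put
$$G(p)=\Phi(\bar p),\qquad D\Phi(p)_{\theta,j,i}=\partial_{\theta,j,i}\Phi(\bar p)-\nu_\theta(j)\,\partial_{\theta,i}G(p),$$
and let $\operatorname{leak}(\Phi)=\max_p\|D\Phi(p)\|_2$. We call $\Phi$ a *hidden label model* if its leak is zero. Define
$$\alpha_k=\inf\frac{\max_pG(p)}{\Phi(z^*)},$$
where the infimum is over all blocks, priors and hidden label models with $\Phi(z^*)>0$. Constant functions show that $\alpha_k\le1$.

**Theorem 3.1.** *Fix $k\ge3$ and $\varepsilon>0$. The implied constants below depend only on $k$ and $\varepsilon$.*

*(a) For some rounding scheme, Algorithm 1 satisfies*
$$\mathbb E\sum_tf_t(x^t)\ \ge\ (\alpha_k-\varepsilon)\max_x\sum_tf_t(x)-O(n\sqrt T).$$

*(b) There is a randomized $(\alpha_k-\varepsilon)$-approximation algorithm that uses $O(n^3)$ queries and arithmetic operations.*

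*(c) Every randomized $(\alpha_k+\varepsilon)$-approximation algorithm uses $2^{\Omega(n)}$ queries for infinitely many $n$.*

Taking all $f_t$ equal, part (c) also rules out the ratio $\alpha_k+\varepsilon$ for online learners with polynomially many queries and regret $\mathrm{poly}(n)\,T^{1-\Omega(1)}$.

*Proof of (a) and (b).* We may assume $\varepsilon\le1$.

*Step 1: encoding the state of the algorithm.* Take an integer $N\ge12k/\varepsilon$, and put $\lambda=N/(N+k)$ and $\mu=1-2k/N$. Let $\Theta$ consist of the points $\theta\in\Delta$ for which $(N+k)\theta$ has positive integer entries, with priors $\nu_\theta=\theta$. For $q\in\Delta$, choose $\theta(q)\in\Theta$ with $\theta(q)\ge\lambda q$. Explicitly, take the numerators $\lfloor Nq_j\rfloor+1$ and increase the first until they sum to $N+k$.

Let $\mathcal K$ be the set of admissible functions on these cells that have values in $[0,1]$, first partials in $[-N,N]$, and second partials in $[-2N^2,0]$ almost everywhere. This set is convex. By Arzelà–Ascoli it is compact in $C^1$.

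Fix a $k$-submodular $f$ with values in $[0,1]$, a state $q\in\Delta^V$, and a labeling $o\in[k]^V$. Put
$$\theta_e=\theta(q_e),\qquad r_e=\theta_e+\lambda(o_e-q_e).$$
Then $r_e\in\Delta$ and $r_e\ge\lambda o_e$. For $u$ uniform in $[1/N,2/N]^{\Theta\times[k]}$, define
$$X_e(z,u)=u_{\theta_e}+\mu\sum_jr_e(j)\,z_{\theta_e,j},\qquad\Phi(z)=\mathbb E_u\,F(X(z,u)).$$

We claim that $\Phi\in\mathcal K$. We have $\partial_{\theta,j,i}\Phi=\mathbb E_u\psi(X)$, where
$$\psi=\mu\sum_{e:\theta_e=\theta}r_e(j)\,\partial_{e,i}F.$$
So $\Phi$ is admissible. All coordinates of $X$ are at least $1/N$, so Lemma 2.1(a) gives $\psi(X)\le N$. Pairwise nonnegativity then gives $\psi(X)\ge-N$.

Increasing $z_{\theta',j',i'}$ raises each coordinate of $X$ no faster than increasing $u_{\theta',i'}$ does. Since $\psi$ is nonincreasing, the corresponding second partial of $\Phi$ is at least $\mathbb E_u\,\partial\psi(X)/\partial u_{\theta',i'}$. Integrating over $u_{\theta',i'}$ first shows that this is at least $-2N^2$. This proves the claim.

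Write $\rho_{p,u}(q_e)=u_{\theta(q_e)}+\mu p_{\theta(q_e)}$. Directly from the definitions,
$$G(p)=\mathbb E_uF(\rho_{p,u}(q)),\qquad D\Phi(p)_{\theta,j,i}=\mu\lambda\,\mathbb E_u\!\sum_{e:\theta_e=\theta}(o_e-q_e)(j)\,\partial_{e,i}F(\rho_{p,u}(q)).\tag{1}$$
Also $X(z^*,u)\ge\mu\lambda\,o$ and $1-\mu\lambda\le3k/N$. Hence $\Phi(z^*)\ge f(o)-\varepsilon$ by Lemma 2.1(c).

*Step 2: choosing the scheme.* Consider the continuous linear functionals
$$L_{p,\Lambda}(\Phi)=G(p)+\langle\Lambda,D\Phi(p)\rangle-\alpha_k\Phi(z^*).$$
For every $\Phi\in\mathcal K$, one of them is nonnegative. If the leak is zero, this follows from the definition of $\alpha_k$. Otherwise, take $\Lambda$ to be a large multiple of a nonzero $D\Phi(p)$.

By compactness, finitely many sets $\{L_{p^l,\Lambda^l}>-\varepsilon\}$, $l=1,\dots,m$, cover $\mathcal K$. The image of $\mathcal K$ under these $m$ functionals is compact, convex, and disjoint from $(-\infty,-\varepsilon]^m$. Separating the two sets gives a probability vector $\pi$ with $\sum_l\pi_lL_{p^l,\Lambda^l}\ge-\varepsilon$ on $\mathcal K$.

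The scheme draws $l\sim\pi$ and a uniform $u$, and sets
$$\rho=\rho_{p^l,u},\qquad A(q_e)_{j,i}=\mu\lambda\,\Lambda^l_{\theta(q_e),j,i}.$$
It does not depend on $V$, $f$, $q$ or $o$. By (1) and rescaling, every nonnegative $k$-submodular $f$ satisfies
$$\mathbb E\Big[F(\rho(q))+\sum_e\big\langle o_e-q_e,\;A(q_e)\nabla_eF(\rho(q))\big\rangle\Big]\ \ge\ \alpha_kf(o)-2\varepsilon\max f.\tag{2}$$

*Step 3: the regret.* Let $o$ maximize $\sum_tf_t$. We may take $o\in[k]^V$, since every unlabeled item has a label of nonnegative marginal. Given $q$ and $(\rho,A)$, the mean of $m_e$ is $\nabla_eF_t(\rho(q))$.

Projected gradient ascent with step $\eta$ and reward vectors $g_t$, on a convex set of diameter $\sqrt2$, has regret at most $1/\eta+\frac\eta2\sum_t\|g_t\|^2$ [Zin03]. So for each item,
$$\sum_t\langle o_e-q^t_e,\;A^t(q^t_e)m^t_e\rangle\le O(\sqrt T).$$
Lemma 2.1(b) gives $\sum_t\max f_t\le k\sum_tF_t(\mathbf 1/k)\le k\sum_tf_t(o)$. Summing (2) over the rounds proves (a) with $2k\varepsilon$ in place of $\varepsilon$, which suffices.

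For (b), use the deterministic greedy $1/3$-approximation of [WZ16], which makes $O(kn)$ queries, to rescale a nonzero $f$ so that $1/3\le\max f\le1$. Run Algorithm 1 with $f_t=f$ for $O(n^2)$ rounds, and return the best labeling played. ∎

For the lower bound, let $\Pi z$ be the blind point $\bar p$ with $p_\theta=\sum_j\nu_\theta(j)z_{\theta,j}$.

**Lemma 3.2.** *Given the priors and $L,\varepsilon>0$, there is a computable $\delta>0$ with the following property. Let $\Phi$ be admissible, with $L$-Lipschitz gradient and leak at most $\delta$. Then there is an admissible $\tilde\Phi$ with $|\tilde\Phi-\Phi|\le2\varepsilon$ such that $\tilde\Phi(z)=\tilde\Phi(\Pi z)$ whenever $\|z-\Pi z\|\le\delta$. In particular, $\tilde\Phi$ has zero leak.*

*Proof.* Take $K$ large and $\delta=e^{-2K}$. Put $h=\|z-\Pi z\|$ and $R=\Phi-\Phi\circ\Pi$. The function $\Phi\circ\Pi$ is admissible, and $D\Phi(p)=(I-\Pi^\top)\nabla\Phi(\bar p)$. Therefore
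$$\|\nabla R\|\le Lh+\delta,\qquad|R|\le(Lh+\delta)h.$$

Fix an explicit smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ below $-2$ and $1$ above $-1$. Set
$$\omega=\chi(K^{-1}\log h),\qquad\Phi_1=\omega\,\Phi+(1-\omega)\,\Phi\circ\Pi.$$
Then $\Phi_1=\Phi\circ\Pi$ for $h\le\delta$, and $|\Phi_1-\Phi|\le(L+1)e^{-2K}$ everywhere.

The derivatives of $\omega$ vanish unless $\delta\le h\le1$. There, $\nabla\omega=O(1/(Kh))$ and $\nabla^2\omega=O(1/(Kh^2))$. So the terms $R\nabla\omega$, $\nabla\omega\nabla R^\top$ and $R\nabla^2\omega$ are all $O(1/K)$. Up to this error, the gradient of $\Phi_1$ is a convex combination of the gradients of two admissible functions. The same holds almost everywhere for the Hessian.

Now let
$$t(z)=\frac1{|\Theta|}\sum_{\theta,j}\nu_\theta(j)|z_{\theta,j}|\in[0,1],\qquad\tilde\Phi=\Phi_1+\varepsilon\,(2t-t^2/2).$$
The added term depends only on $\Pi z$. Its first partials are positive and its second partials are negative, and all are bounded away from zero independently of $K$. For large $K$ it absorbs the errors, so $\tilde\Phi$ is admissible. All constants are computable from $L$, $\varepsilon$ and the priors. ∎

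*Proof of Theorem 3.1(c).* Let $\xi>0$ be small. Take a hidden label model with $\Phi(z^*)=1$ and $\max G\le\alpha_k+\xi$, and apply Lemma 3.2 with error parameter $\xi$.

Give every block $n_0$ items, where all $n_0\nu_\theta(j)$ are integers. Partition each block uniformly at random into cells of these sizes. For a labeling $x$, let $z(x)$ record the label frequencies in the cells, and put $f(x)=\tilde\Phi(z(x))$.

In a cell $s$ of size $1/h$, the marginal of label $i$ is $\int_0^h\partial_{s,i}\tilde\Phi(z+t\mathbf e_{s,i})\,dt$. This is nonincreasing in $z$. For $i\neq j$, the marginals of $i$ and $j$ sum to at least
$$\int_0^h(\partial_{s,i}\tilde\Phi+\partial_{s,j}\tilde\Phi)\big(z+t\mathbf e_{s,i}+(h-t)\mathbf e_{s,j}\big)\,dt\ \ge0.$$
So $f$ is $k$-submodular, and $\max f\ge1-2\xi$.

The function $g(x)=\tilde\Phi(\Pi z(x))$ does not depend on the partition, and $g\le\alpha_k+3\xi$. For each fixed $x$, Hoeffding's inequality for sampling without replacement gives $\|z(x)-\Pi z(x)\|\le\delta$ except with probability $e^{-\Omega(n)}$. In that event $f(x)=g(x)$.

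Fix the coins of an algorithm that makes at most $e^{\zeta n}$ queries, for a small constant $\zeta>0$. Run it on $g$, counting its output as a query. By a union bound, its run on $f$ is identical with probability $1-o(1)$. Since $f$ is bounded independently of $n$, the expected output value is at most $\alpha_k+3\xi+o(1)$ for some partition. Taking $\xi$ small proves (c). ∎

**Remark 3.3** ($\alpha_k$ is computable). Given $\varepsilon$, take $\mathcal K$ as above and the corresponding $\delta$ from Lemma 3.2. For $\alpha\in[0,1]$ put
$$J(\alpha)=\min_{\Phi\in\mathcal K}\big[\max G+\operatorname{leak}(\Phi)/\delta-\alpha\Phi(z^*)\big].$$
If $\alpha\le\alpha_k$, then $J(\alpha)\ge-4\varepsilon$. Indeed, the bracket is nonnegative when the leak exceeds $\delta$, and Lemma 3.2 applies otherwise. Conversely, if $J(\alpha)\ge-6\varepsilon$, then Steps 2 and 3 work with $\alpha$ in place of $\alpha_k$ and error $O(k\varepsilon)$. Part (c) then gives $\alpha\le\alpha_k+O(k\varepsilon)$. So it suffices to compute $J$ within $\varepsilon$.

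Replace $\Phi(z)$ by its Bernstein polynomial, which is the mean of $\Phi$ at the empirical frequencies of $r$ independent draws from each $z_s$. This polynomial is admissible, being a restriction of the multilinear extension of a $k$-submodular function built as in the last proof. Its first partials are averages of those of $\Phi$ at points whose mean distance from $z$ is $O(r^{-1/2})$. Its second partials are averages of those of $\Phi$, multiplied by a factor in $[0,1]$. It therefore lies in $\mathcal K$ and approximates $\Phi$ in $C^1$ at an explicit rate. Minimization over the polynomials of bounded degree in $\mathcal K$ is a problem in the first-order theory of the reals, which is decidable.

## 4 Three and Four Labels

**Theorem 4.1.** *We have $\alpha_3>\gamma$ and $\alpha_4>\gamma$. Moreover,*
$$\alpha_3\le\beta:=\frac2{3\Sigma}-1=0.5758\ldots,\qquad\text{where }\ \Sigma=\sum_{j\ge0}\frac{(-1/2)^j}{3j+2}.$$

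The first twelve terms give $\Sigma>0.42305$, and hence $\beta<0.5759$.

Both bounds reduce to functions of three variables. A *pair function* is an admissible function $\varphi(a,b,w)$ on $\{a,b,w\ge0,\ a+b+w\le1\}$ such that $\varphi_a=\varphi_b$ whenever $a=b$. The variables are the fractions of correct, wrong and safe labels. The *gap* of $\varphi$ is $\max_{a=b}\varphi\,/\,\varphi(1,0,0)$.

### 4.1 A Hard Instance for Three Labels

A pair function gives a hidden label model with the same ratio. Take one block with prior $(\frac12,\frac12,0)$, and put
$$\Phi(z_1,z_2)=\varphi\Big(\frac{z_{1,1}+z_{2,2}}2,\ \frac{z_{1,2}+z_{2,1}}2,\ \frac{z_{1,3}+z_{2,3}}2\Big).$$
Blind points have $a=b$, and the condition $\varphi_a=\varphi_b$ makes the leak zero. It therefore suffices to construct pair functions with gap tending to $\beta$.

For $0\le r<1$, let
$$\kappa(r)=C(1-r)^{-1/3}(2+r)^{-2/3},\qquad P(r)=\int_r^1\kappa(s)\,ds,\qquad Q(r)=\int_r^1s\,\kappa(s)\,ds,$$
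where $C$ is chosen so that $P(0)=1$. The function $\kappa$ is increasing, because $\kappa'/\kappa=r/((1-r)(2+r))$. We also have
$$P(r)+Q(r)=(1-r)(2+r)\kappa(r),\tag{3}$$
since both sides vanish as $r\to1$ and have derivative $-(1+r)\kappa$.

The substitution $t^3=(1-r)/(2+r)$ gives
$$1/C=\int_0^{2^{-1/3}}\frac{3t}{1+t^3}\,dt=3\cdot2^{-2/3}\,\Sigma.$$
Thus $\kappa(0)=1/(3\Sigma)$, and (3) yields $Q(0)=\beta$.

For $a+b+w<1$, define
$$r=\frac{b+\min(a,b)}{1-w},\qquad d=\frac{(a-b)_+}{1-w},\qquad\varphi=\beta+(a+b)P(r)-(1-w)Q(r).$$
Note that $r+d<1$. On both sides of the plane $a=b$, differentiation gives
$$\varphi_a=P(r),\qquad\varphi_b=P(r)-2d\kappa(r),\qquad\varphi_w=Q(r)-rd\kappa(r).$$
These expressions are locally Lipschitz, and $\varphi_a=\varphi_b$ when $a=b$.

*The partials are nonincreasing.* Where $a\le b$, we have $d=0$ and $r$ is nondecreasing in every variable, so the claim is clear. Where $a>b$, both $r$ and $d$ are nondecreasing in $a$ and in $w$, and each partial is nonincreasing in $r$ and in $d$. The remaining derivatives, in $b$, are $1/(1-w)$ times
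$$-2\kappa,\qquad-4d\kappa',\qquad-r\kappa-2d\,(r\kappa)'.$$
All three are nonpositive.

*The gradient is pairwise nonnegative.* Since $P(r)\ge(1-r)\kappa(r)\ge d\kappa(r)$, we have $\varphi_a+\varphi_b\ge0$. By (3),
$$\varphi_a+\varphi_w\ \ge\ \varphi_b+\varphi_w=(2+r)(1-r-d)\kappa(r)\ \ge0.$$

*The values.* We have $\varphi(0)=0$. The gradient is nonnegative where $a\le b$, and $\varphi_a\ge0$ everywhere. Hence $\varphi\ge0$. Next, $\varphi(a,0,0)=a$. Finally, when $a=b$,
$$\varphi=\beta-(1-w)\big(Q(r)-rP(r)\big)\le\beta.$$

Scaling the arguments by $1-\varepsilon$ now gives a pair function with gap at most $\beta/(1-\varepsilon)$. Hence $\alpha_3\le\beta$. ∎

### 4.2 Beating the Greedy Ratio

We first show that the greedy analysis can be tight only for priors that are uniform on two labels. We then show that pair functions cannot make it tight. Put $c=(\sqrt{17}-1)/4=0.7807\ldots$, so that
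$$c^2=1-c/2=0.6096\ldots,\qquad\gamma=2c-1=\frac1{1+c},\qquad c\gamma=2(1-c).$$

Call a prior $\nu$ *$c'$-good* if the following holds. For all $y\in\mathbb R^k$ and all pairwise nonnegative vectors $g^j\le y$, indexed by the support of $\nu$, some label $i$ satisfies
$$\sum_j\nu_j(g^j_j-g^j_i)\le c'y_i.\tag{4}$$

**Lemma 4.2.** *Let $k\in\{3,4\}$. Every prior is $c$-good. For each $\varepsilon>0$ there is $c'\in(3/4,c)$ such that every prior whose second largest entry is at most $1/2-\varepsilon$ is $c'$-good.*

*Proof.* Sort so that $\nu_1\ge\dots\ge\nu_k$. For $c'>3/4$, put $v_i=\nu_i/(c'+\nu_i)$. By concavity, $\sum_iv_i\le k/(kc'+1)<1$. If $\pi_i\ge v_i$, then the slack
$$s_i:=c'\pi_i-\nu_i(1-\pi_i)$$
is nonnegative, and it vanishes when $\pi_i=v_i$. It suffices to prove (4) on average over $i$ drawn from some distribution $\pi$.

Suppose first that $y_l<0$ for some $l$. Then every $g^j$ is negative at $l$ and positive elsewhere. Choose $\pi$ with $\pi_l=0$ and $\pi_i\ge v_i$ for $i\ne l$. The averaged left side of (4) is at most $\sum_{j\ne l}\nu_j(1-\pi_j)y_j\le c'\langle\pi,y\rangle$.

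Now suppose $y\ge0$. Take $\pi_i=\max(v_i,h)$, with $h$ chosen so that $|\pi|=1$. Let $y_*$ be the minimum of $y_i$ over the labels with $\pi_i>v_i$, and put
$$d_j=\big(2\max_{i\ne j}\pi_i+\pi_j-1\big)_+.$$
We claim that every pairwise nonnegative $g\le y$ satisfies $-\sum_{i\ne j}\pi_ig_i\le d_jy_*$.

The left side can be positive only if $g_l=-m<0$ for some $l\ne j$. All other entries are then at least $m$, so the left side is at most $m(2\pi_l+\pi_j-1)$. If this is positive, then $\pi_l$ exceeds the weight of a third label. So $\pi_l>h$ and $\pi_l=v_l$. This gives $m\le y_*$ and proves the claim.

Hence the averaged right side of (4) exceeds the averaged left side by at least
$$\sum_is_iy_i-y_*\sum_j\nu_jd_j\ \ge\ (c'-U)\,y_*,\qquad U:=\sum_j\nu_j\max\big(1-\pi_j,\ 2\max_{i\ne j}\pi_i\big).$$
The quantity $U$ is continuous in $(\nu,c')$. By compactness, it remains to show that at $c'=c$ we have $U\le c$, with equality only if $\nu_1=\nu_2=1/2$.

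*Case 1: $2\pi_1+\pi_2\le1$.* Then $U\le\sum_j\nu_j(1-v_j)=c\sum_jv_j<c$.

Outside Case 1 we have $\pi_1=v_1>1/3$, and
$$U=\nu_1\max(1-v_1,2\pi_2)+2v_1(1-\nu_1)+E,\qquad E=\sum_{j\ge3}\nu_j(1-2v_1-\pi_j)_+.$$

*Case 2: $\pi_1+2\pi_2\le1<2\pi_1+\pi_2$.* Here
$$c-U=\frac{c^2-2\nu_1(1-\nu_1)}{c+\nu_1}-E\ \ge\ \frac{c^2-1/2}{c+\nu_1}-E.$$
This is positive if $E=0$. If $E>0$, then $v_1<1/2$, so $\nu_1<c$. A nonzero term of $E$ has $v_j<1/3$. Since $\nu_j=cv_j/(1-v_j)$, that term is at most $\frac32cv_j(\frac13-v_j)\le c/24$. There are at most two terms, and $c^2>3/5$, so
$$c-U\ge\frac{c^2-1/2}{2c}-\frac c{12}>0.$$

*Case 3: $\pi_1+2\pi_2>1$.* Then $\pi_2=v_2$. Put $s=\nu_1+\nu_2\ge1/2$. We have
$$2\nu_1v_2+2\nu_2v_1=\frac{2\nu_1\nu_2(2c+s)}{c^2+cs+\nu_1\nu_2}\le\frac{2s^2}{2c+s},\tag{5}$$
with equality only if $\nu_1=\nu_2$. If $v_1\le1/2$, the remaining terms of $U$ total at most $1-s$. Thus
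$$U-c\le\frac{2s^2}{2c+s}+1-s-c=\frac{(s-1)(s-3c+2)}{2c+s}\le0.$$
Since $3c-2<1/2$, equality forces $s=1$ and $\nu_1=\nu_2$.

If $v_1>1/2$, then $E=0$ and $\nu_1>1/2$. Replacing $\nu_2$ by $1-\nu_1$ can only increase $U=2\nu_1v_2+2v_1(1-\nu_1)$. Then (5) with $s=1$ gives $U<2/(2c+1)=c$. ∎

**Lemma 4.3.** *The infimum of the gaps of pair functions is strictly greater than $\gamma$.*

*Proof.* Suppose not. Take a sequence of pair functions with $\varphi(1,0,0)=1$ and $\max_{a=b}\varphi\le\gamma+o(1)$. Throughout, $o(1)$ refers to this sequence. By Lemma 2.1(b) we may assume $\varphi\le3$.

On the triangle $x,w\ge0$, $\tau:=1-x-w\ge0$, define
$$F=\varphi(x/2,x/2,w),\qquad H=\varphi(x/2+\tau,x/2,w),\qquad\Psi=H+cF,$$
$$y=F_x,\qquad\eta=F_w,\qquad u=\eta-\gamma y,\qquad m=(H-F)/\tau\quad(\tau>0).$$
Let $g$ be the gradient of $\varphi$ at the point defining $H$. Admissibility and the pair condition give $g_1\le m\le y$ and $-g_2\le g_3\le\eta$. Since $H_x=(g_2-g_1)/2$ and $H_w=g_3-g_1$, we get
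$$H_x\ge-(m+\eta)/2,\qquad2H_x+H_w\ge-2m.\tag{6}$$
In terms of $\Psi$, these read
$$\Psi_x\ge(y-m)/2-u/2,\qquad2\Psi_x+\Psi_w\ge2(y-m)+cu.\tag{7}$$
Adding them with weights $3c-2$ and $1-c$ cancels $u$ and gives
$$c\Psi_x+(1-c)\Psi_w\ge c^2(y-m)\ge0.\tag{8}$$

On the edge $\tau=0$ we have $\Psi=(1+c)F\le1+o(1)$. By (8), $\Psi\le1+o(1)$ everywhere. Also $\Psi(0,0)\ge1$. So on the line $\ell(s)=(cs,(1-c)s)$,
$$\Psi(\ell(s))=1+o(1)\ \text{ uniformly},\qquad\int_0^1(y-m)(\ell(s))\,ds=o(1).\tag{9}$$

*Step 1: the limit along $\ell$.* The functions $y(\ell(s))$ and $\eta(\ell(s))$ are nonincreasing. They are locally uniformly bounded on $(0,1)$, by Lemma 2.1(a) and pairwise nonnegativity. By Helly's selection theorem, we may pass to a subsequence along which they converge to $Y(s)$ and $Z(s)$, and $F(\ell(s))$ converges to $F_\infty(s)$. Then $F_\infty'=cY+(1-c)Z$ almost everywhere. By (9),
$$(1-s)Y(s)=1-(1+c)F_\infty(s)\tag{10}$$
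almost everywhere. Since $Y$ is monotone and $F_\infty$ is continuous, (10) holds on all of $(0,1)$.

A point within sup-distance $t$ of $\ell(s)$ lies coordinatewise between $\ell(s-5t)$ and $\ell(s+5t)$. Its values of $y$ and $\eta$ therefore lie between the values at those two points. We call this the *sandwich bound*.

Suppose $Z(s)\ne\gamma Y(s)$ at a continuity point of $Z$. By the sandwich bound, $u$ eventually has one sign and is bounded away from zero on a fixed neighborhood of $\ell(s)$. By (7), moving from $\ell(s)$ in direction $(1,0)$ or $(2,1)$ then raises $\Psi$ by a fixed amount. This contradicts (9) and $\Psi\le1+o(1)$. Thus $Z=\gamma Y$ at continuity points, and everywhere by monotonicity.

Differentiating (10) now gives $((1-s)Y)'=-(1+c^2)Y$. So $Y$ is a multiple of $(1-s)^{c^2}$.

To find the multiple, note that $m\le6$ when $\tau\ge1/2$. By (6), $H(2t,t)\ge1-12t$ for $t\le1/6$. Hence $cF(2t,t)\le12t+o(1)$. Take $t=(1-c)s$, so that $2t=\gamma cs$. Concavity in $x$ and $F\ge0$ give $F(2t,t)\ge\gamma F(\ell(s))$. Therefore $F_\infty(0+)=0$, and (10) yields
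$$Y(s)=(1-s)^{c^2},\qquad Z(s)=\gamma(1-s)^{c^2}.\tag{11}$$
These limits are continuous, so the convergence is locally uniform.

*Step 2: leaving the line.* Write $z(s,t)=\ell(s)+(0,t)$ for small $t\ge0$. The point $z(1/2,t)$ is reached from a point of $\ell$ by adding $\frac t{1-\gamma}(2,1)$. On that segment, $u\ge-O(t)-o(1)$ by (11) and the sandwich bound. Applying (7) and then (8), we obtain an absolute constant $C_0$ such that
$$1-C_0t^2-o(1)\le\Psi(z(s,t))\le1+o(1)\qquad(1/2\le s\le1-t).\tag{12}$$

Fix $I=[s_0,s_1]\subset[1/2,1)$. For $s\in I$ and small $t$, the sandwich bound gives
$$F(z(s,t))=F_\infty(s)+tZ(s)+O_I(t^2)+o(1).$$
Combine this with (10), (12) and $(1+c)Z=Y$. At $z(s,t)$ we get
$$y\ \ge\ m=\frac{\Psi-(1+c)F}{1-s-t}\ \ge\ Y(s)-O_I(t^2)-o(1).$$

Put $c_1=c+(1-c)\gamma$. Then $(1-c)u=\partial_sF(z(s,t))-c_1y$, while $F_\infty'=c_1Y$. Integrating over $I$ and using the last two displays gives
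$$(1-c)\int_Iu(z(s,t))\,ds\le-t\,\big(Z(s_0)-Z(s_1)\big)+O_I(t^2)+o(1).\tag{13}$$

In the coordinates $(s,t)$, the first inequality of (7) implies
$$\partial_s\Psi-(1-c)\partial_t\Psi=c\Psi_x\ge-cu/2.$$
Integrate this over $I\times[0,\varepsilon]$. Bounding the left side by (12) and the right side by (13), we find
$$C_0\varepsilon^3+C_0|I|\varepsilon^2\ \ge\ \frac{c\,\varepsilon^2}{4(1-c)}\big(Z(s_0)-Z(s_1)\big)-O_I(\varepsilon^3)-o(1).$$
Pass to the limit along the sequence, divide by $\varepsilon^2$, and let $\varepsilon\to0$. Since $C_0$ does not depend on $I$, the function $Z$ is Lipschitz on $[1/2,1)$. This contradicts (11), because $c^2<1$. ∎

*Proof that $\alpha_k>\gamma$ for $k\in\{3,4\}$.* Suppose $\alpha_k\le\gamma$. Fix a small $\varepsilon>0$, take $c'$ from Lemma 4.2, and put $\xi=\varepsilon(c-c')/2$. Choose a hidden label model with $\Phi(z^*)=1$ and $\max G\le\gamma+\xi\le1$. By Lemma 2.1(b), $\Phi\le k$. Call a block *far* if the second largest entry of its prior is at most $1/2-\varepsilon$, and *near* otherwise.

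*Step 1: filling the far blocks.* Let $H(p)$ be the value of $\Phi$ at the point
$$z_{\theta,j}=p_\theta+(1-|p_\theta|)\mathbf e_j.$$
Then $H(0)=1$. Also $H(p)=G(p)$ when every block is *full*, meaning $|p_\theta|=1$.

Fix a block $\theta$, and put $g^j=\nabla_{\theta,j}\Phi(z)/\nu_\theta(j)$. Since $z\ge\bar p$ and the leak is zero, $g^j\le\nabla_\theta G(p)$. Moreover,
$$\partial_{\theta,i}H=\sum_j\nu_\theta(j)(g^j_i-g^j_j).$$
So if $\nu_\theta$ is $c'$-good, some label $i$ has $\partial_{\theta,i}(H+c'G)\ge0$.

It follows that any set of $c'$-good blocks can be filled without decreasing $H+c'G$. To see this, maximize $H+c'G+\zeta\sum_\theta|p_\theta|$ over the points obtained by increasing those blocks. For $\zeta>0$ a maximizer must fill them all. Now let $\zeta\to0$.

Fill the far blocks in this way, starting from $0$, to reach a point $p^\dagger$. Then fill the near blocks, using $c$ in place of $c'$. The two stages give
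$$H(p^\dagger)+c'G(p^\dagger)\ge1,\qquad H(p^\dagger)+cG(p^\dagger)\le(1+c)\max G\le1+2\xi.$$
Hence $G(p^\dagger)\le\varepsilon$ and $H(p^\dagger)\ge1-\varepsilon$.

*Step 2: extracting a pair function.* Freeze the far blocks at $p^\dagger$. In each near block, rename the labels so that $\nu_1\ge\nu_2>1/2-\varepsilon$, and set
$$\omega_1=\frac12+\frac{\nu_2}{2\nu_1},\qquad\omega_2=0,\qquad\omega_j=\frac12\quad(j\ge3).$$
Then
$$\sum_j\nu_j(2\omega_j-1)=0,\qquad\sum_j\nu_j\,\|\omega_j\mathbf e_1+(1-\omega_j)\mathbf e_2-\mathbf e_j\|_1\le4\varepsilon.\tag{14}$$
Put $\sigma=\sqrt\varepsilon$. Let $\varphi(a,b,w)$ be the value of $\Phi$ when each near cell $(\theta,j)$ is set to
$$\sigma\mathbf 1+(1-k\sigma)\big[\omega_j(a\mathbf e_1+b\mathbf e_2)+(1-\omega_j)(b\mathbf e_1+a\mathbf e_2)+w\mathbf e_3\big].$$
This function is admissible. When $a=b$ the point is blind, so $\varphi\le\gamma+\xi$ there. Zero leak and the first part of (14) give $\varphi_a=\varphi_b$ at these points. So $\varphi$ is a pair function.

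It remains to bound $\varphi(1,0,0)$. By Lemma 2.1(c), setting the near cells to $\sigma\mathbf 1+(1-k\sigma)\mathbf e_j$ gives value at least $H(p^\dagger)-4k^2\sigma$.

Let $p'$ equal $p^\dagger$ on the far blocks and $\sigma\mathbf 1$ on the near blocks. For a near block, put $W_\theta=\max_i\partial_{\theta,i}G(p')$. Lemma 2.1(a), applied to $G$, gives $\sum_\theta W_\theta\le1/\sigma$. At every point above $\bar p'$, admissibility and zero leak give $|\partial_{\theta,j,i}\Phi|\le\nu_\theta(j)W_\theta$. The second part of (14) therefore yields
$$\varphi(1,0,0)\ge1-\varepsilon-4k^2\sigma-4\varepsilon/\sigma=1-O(\sqrt\varepsilon).$$
Thus $\varphi$ has gap at most $\gamma+O(\sqrt\varepsilon)$. For small $\varepsilon$ this contradicts Lemma 4.3, which completes the proof of Theorem 4.1. ∎

## 5 Conclusion

We showed that the approximation threshold of unconstrained $k$-submodular maximization, offline and online, is the worst gap $\alpha_k$ of a hidden label model. Our algorithm approaches this threshold for every $k\ge3$. For three and four labels the threshold exceeds $(\sqrt{17}-3)/2$, and for three labels it is below $3/5$.

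Three questions remain open. The first is whether $\alpha_4=4/7$; we know only that $\gamma<\alpha_4\le4/7$, where the upper bound is from [Che26]. The second is whether $\alpha_3$ has a closed form, and whether pair functions alone determine it. We do not claim that the instance of Section 4.1 is extremal. The third is to find a small explicit rounding scheme that beats $\gamma$, since ours comes from a compactness argument and has very large constants.
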